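# A Two-Distance Proof That Data Acquisition for Model Confidence Is NP-Hard

Claude

*Autonomous unpublished manuscript*

Confidence-oriented data acquisition asks which $B$ samples of a data pool should be added to a training set so that a classifier's distance-based confidence grows the most. Li, Yu, and Koudas introduced the task and stated that it is NP-hard. Their argument prescribes the gain of each sample without constructing samples that have those gains. We give a short and complete proof by an explicit reduction from Vertex Cover. Every distance entering the objective is 5 or 9, and the confidence equals twice the number of covered edges. The proof applies whether or not the model is retrained, and it uses no result other than the NP-completeness of Vertex Cover.

CCS Concepts: • **Theory of computation** → **Problems, reductions and completeness**; • **Computing methodologies** → **Machine learning**.

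Additional Key Words and Phrases: data acquisition, model confidence, NP-hardness, vertex cover

## 1 INTRODUCTION

A prediction is easier to trust when its input lies near training samples of the predicted class and far from those of other classes. Chouraqui et al. [2] turned this observation into a numerical score. Li, Yu, and Koudas [9] then asked how a model owner with a limited budget should choose new training samples to raise that score. Their main theorem [9, Theorem 3.3] says that the best choice is NP-hard to find, and it motivates their study of special cases and approximate methods.

In this paper, we give a simpler proof of that theorem. The only earlier argument we know of is the one in [9], which starts from Max Cover. It assigns a pool sample to each set and an evaluation sample to each element, and declares the corresponding confidence gain to be 1 or 0 according to membership. However, gains are not part of the input. They are determined by Euclidean distances and by the predictions of a model that is retrained. To finish that argument, one must still realize an arbitrary membership table by points, supply a training set, and control the predictions.

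We avoid the general realization problem by starting from a graph. As in hardness proofs for clustering [1, 3, 4], vertices become multiples of basis vectors and edges become multiples of sums of two basis vectors. Our observation is that *two additional isolated vertices can serve as the entire training set*. One distance formula then gives both terms of the confidence score and shows that the initial confidence is zero. The symmetry between the two added vertices also keeps retraining from changing any prediction that matters.

The contributions are as follows:

- We prove the theorem with one reduction and one distance calculation (Section 3). There are no auxiliary lemmas, intermediate clustering problems, or numerical estimates.
- The proof covers a restricted case: two labels, two initial training samples, coordinates in $\{0,4,7\}$, and the nearest-neighbor classifier.
- Separately, we construct the samples that the Max Cover argument of [9] requires, so its consequences for approximation are also retained (Section 4). The main proof does not use this construction.

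## 2 PRELIMINARIES

This section recalls the problem in the notation of [9].

**Samples and Models.** A sample is a point with rational coordinates and a label, and the dimension is part of the input. We write $d$ for Euclidean distance. A model $\mathcal M$ is trained on a set $\mathcal T$ and predicts the label $\mathcal M(x)$ for a sample $x$. We are also given an evaluation set $\mathcal E$, a data pool $\mathcal D$, and a budget $B$. For labels 0 and 1, the *nearest-neighbor model* predicts the label of a closest training sample, with ties resolved in favor of 0.

**Model Confidence.** For $e\in\mathcal E$, let

$$
\begin{aligned}
G(e,\mathcal T)&=\min\{d(e,x): x\in\mathcal T,\ \mathcal M(x)=\mathcal M(e)\},\\
\bar G(e,\mathcal T)&=\min\{d(e,x): x\in\mathcal T,\ \mathcal M(x)\ne\mathcal M(e)\}.
\end{aligned}
$$

The confidence of the model is

$$
\mathrm{conf}(\mathcal M,\mathcal T,\mathcal E)=\sum_{e\in\mathcal E}\frac{\bar G(e,\mathcal T)-G(e,\mathcal T)}{2}. \tag{1}
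$$

*Definition 2.1.* **Confidence Improvement.** The ultimate model confidence improvement of a set $\mathcal A\subseteq\mathcal D$ is

$$
\mathrm{UMCI}(\mathcal A)=\mathrm{conf}(\mathcal M',\mathcal T\cup\mathcal A,\mathcal E)-\mathrm{conf}(\mathcal M,\mathcal T,\mathcal E),
$$

where $\mathcal M'$ is the model after $\mathcal A$ is acquired. The confidence improvement (CIP) of a single sample $s$ is $\mathrm{UMCI}(\{s\})$.

The problem statement in [9] retrains the model on $\mathcal T\cup\mathcal A$, while its formulas use one symbol for both models. Our results hold under both readings: $\mathcal M'$ may be the retrained model or $\mathcal M$ itself.

*Definition 2.2.* **Confidence-oriented Data Acquisition.** Given $(\mathcal M,\mathcal T,\mathcal E,\mathcal D,B)$, find a set $\mathcal A\subseteq\mathcal D$ of size $B$ that maximizes $\mathrm{UMCI}(\mathcal A)$. As in [9], the pool is required to contain at least $B$ samples with positive CIP.

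## 3 THE HARDNESS OF OPTIMAL SOLUTIONS

In this section, we first prove the theorem and then discuss the settings that the proof covers.

### 3.1 Reduction from Vertex Cover

Vertex Cover asks, given a graph $H$ on $\{1,\dots,n\}$ and an integer $B$, whether some set of at most $B$ vertices meets every edge. It is NP-complete [8]. After deleting isolated vertices and discarding trivial instances, we may assume that every vertex lies on an edge and that $1\le B\le n$. Since supersets of covers are covers, we may ask for exactly $B$ vertices.

**Theorem 3.1.** *Confidence-oriented Data Acquisition is NP-hard, even for the nearest-neighbor model with two labels and $|\mathcal T|=2$.*

*Proof.* Given $(H,B)$, let $u_1,\dots,u_{n+2}$ be the standard basis of $\mathbb R^{n+2}$. Put $x_l=7u_l$ for every $l$, and $e_{ij}=4(u_i+u_j)$ for every edge $ij$. Keep the budget $B$ and take

$$
\mathcal D=\{x_1,\dots,x_n\},\qquad \mathcal T=\{x_{n+1},x_{n+2}\},\qquad \mathcal E=\{e_{ij}: ij\text{ is an edge of }H\}.
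$$

These points can be written down in polynomial time, and

$$
d(e_{ij},x_l)=
\begin{cases}
\sqrt{3^2+4^2}=5 & \text{if } l\in\{i,j\},\\
\sqrt{4^2+4^2+7^2}=9 & \text{otherwise.}
\end{cases} \tag{2}
$$

Give $x_{n+2}$ label 1 and all other samples label 0. Each of those other samples is at least as close to $x_{n+1}$ as to $x_{n+2}$. The nearest-neighbor model therefore predicts exactly these labels, both before and after any acquisition.

Now acquire $\mathcal A=\{x_l:l\in S\}$, where $S\subseteq\{1,\dots,n\}$. By Equation (2), $\bar G(e_{ij},\mathcal T\cup\mathcal A)=9$, while $G(e_{ij},\mathcal T\cup\mathcal A)$ is 5 if $S$ meets $ij$ and 9 otherwise. So an edge contributes 2 to the confidence if $S$ meets it, and 0 if not. In particular, the initial confidence is zero, and

$$
\mathrm{UMCI}(\mathcal A)=2\cdot\#\{\text{edges of }H\text{ that meet }S\}. \tag{3}
$$

Every pool sample thus has positive CIP, as Definition 2.2 requires. By Equation (3), an optimal solution meets every edge if and only if $H$ has a vertex cover of size $B$. Finding an optimal solution therefore decides Vertex Cover. □

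Table 1 illustrates the construction for the path with edges 12 and 23. Acquiring $x_1$ alone gains 2, acquiring $x_2$ alone gains 4, and acquiring both still gains 4.

Table 1. Distances for a Path on Three Vertices

| | $x_1\in\mathcal D$ | $x_2\in\mathcal D$ | $x_3\in\mathcal D$ | $x_4\in\mathcal T$ | $x_5\in\mathcal T$ |
|---|---|---|---|---|---|
| $e_{12}$ | 5 | 5 | 9 | 9 | 9 |
| $e_{23}$ | 9 | 5 | 5 | 9 | 9 |

### 3.2 Scope of the Reduction

**Choice of Model.** The proof needs only that the model assigns one label to $x_{n+2}$ and a second label to all other samples. It applies unchanged to any model that does so before and after acquisition, such as the linear classifier that tests whether the last coordinate is positive.

**Ties.** The tie-breaking rule is inessential. If $x_{n+2}$ is moved to $8u_{n+2}$, every other sample is strictly closer to $x_{n+1}$ than to $x_{n+2}$. The term $\bar G$ becomes the constant $\sqrt{96}$, which cancels in the improvement, so Equation (3) still holds.

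**Hidden Labels and Rounds.** In [9], labels are revealed upon acquisition, which may take several rounds. The reduction can answer every such request, since all pool labels are 0. Equation (3) depends only on the final acquired set, so the hardness also applies to adaptive strategies.

**Decision Version.** If $H$ has $m$ edges, then a vertex cover of size $B$ exists exactly when an improvement of at least $2m$ is attainable. All coordinates lie in $\{0,4,7\}$, so the threshold version of the problem is strongly NP-hard.

## 4 ACQUISITION AND GENERAL SET SYSTEMS

Section 3 completes the proof of the main theorem. In this section, we show that the gains prescribed in [9] can also be realized. Elements of a general set system lie in different numbers of sets, so we use the standard device of padding vectors to a common length.

### 4.1 Realizing Max Cover

**Theorem 4.1.** *Let $S_1,\dots,S_n$ be nonempty subsets of a finite set $U$. In polynomial time one can construct labeled integer points $\mathcal D=\{x_1,\dots,x_n\}$, $\mathcal T=\{x_{n+1},x_{n+2}\}$, and $\mathcal E=\{e_j:j\in U\}$ with the following property. For every $I\subseteq\{1,\dots,n\}$, after $\{x_l:l\in I\}$ is acquired, $e_j$ contributes 1 to the confidence of the nearest-neighbor model if $j\in\bigcup_{l\in I}S_l$, and 0 otherwise.*

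*Proof.* Put $a=2n$ and $N=3a^2+4a+1$, so that $N>16n$. Let $x_l=au_l$ for $1\le l\le n+2$. Suppose that $j\in U$ belongs to $f_j\le n$ of the sets. Give $e_j$ the entry 4 in each coordinate $l$ with $j\in S_l$, the entry 1 in each of $N-16f_j>0$ new coordinates reserved for $j$, and the entry 0 elsewhere. The dimension is $O(n^2|U|)$, the points are distinct, and $\|e_j\|^2=N$. With $S_{n+1}=S_{n+2}=\emptyset$, we obtain

$$
d(e_j,x_l)^2=
\begin{cases}
N+a^2-8a=(2a-1)^2 & \text{if } j\in S_l,\\
N+a^2=(2a+1)^2 & \text{otherwise.}
\end{cases}
$$

Give $x_{n+2}$ label 1 and all other samples label 0. Each of those other samples is again at least as close to $x_{n+1}$ as to $x_{n+2}$, so the model always predicts these labels. Hence $\bar G=2a+1$ at $e_j$, while $G=2a-1$ if $j$ is covered and $G=2a+1$ otherwise. Equation (1) gives the claim. □

### 4.2 Bounding Approximate Acquisition

Max Cover asks for $B$ sets of a given family whose union is as large as possible. Feige [5] proved that, unless $\mathrm P=\mathrm{NP}$, it has no polynomial-time approximation with ratio $1-\exp(-1)+\varepsilon$ for any fixed $\varepsilon>0$.

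**Corollary 4.2.** *Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time acquisition algorithm always achieves a fraction $1-\exp(-1)+\varepsilon$ of the optimal improvement.*

*Proof.* Given a Max Cover instance, delete empty sets, assume $1\le B\le n$, and apply Theorem 4.1. Then $\mathrm{UMCI}(\{x_l:l\in I\})=|\bigcup_{l\in I}S_l|$ for every $I$, and every pool sample has positive CIP. Such an algorithm would therefore achieve the same ratio for Max Cover. □

## 5 RELATED WORK

**Data Acquisition and Model Confidence.** The summand of Equation (1) is the fast-separation score of Chouraqui et al. [2]. The acquisition problem, the statement of its NP-hardness, and the idea of viewing pool samples as covering evaluation samples are due to Li, Yu, and Koudas [9]. The present work keeps the covering viewpoint and replaces prescribed gains with explicit samples.

**Hardness of Clustering.** Guha and Khuller [7] encode covering problems by near and far distances in general metrics. Awasthi et al. [1] represent an edge $ij$ by $u_i+u_j$ to prove hardness for Euclidean $k$-means. Cohen-Addad and Karthik [3] and Cohen-Addad, Karthik, and Lee [4] develop such embeddings for clustering with candidate centers, where both points and candidates are characteristic vectors. Our placement of $\mathcal D$ and $\mathcal E$ is a rescaled form of this embedding, for which we claim no novelty. One could also derive Theorem 3.1 by first proving hardness of discrete Euclidean $k$-median and then adding a second reduction that supplies the training set and model. Taking two isolated vertices as the training set removes that second stage, and the scales 7 and 4 remove irrational numbers from the objective.

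**Nearest-neighbor Sample Selection.** Gottlieb, Kontorovich, and Nisnevitch [6] and Rohrer and Weber [10] prove hardness results for shrinking a training set while preserving nearest-neighbor predictions. There the difficulty lies in keeping the predictions correct. In our instances every acquisition keeps them correct, and the difficulty comes from the confidence score alone.

## 6 CONCLUSION

We have shown that confidence-oriented data acquisition is NP-hard by placing a graph on the coordinate axes and using two extra vertices as the training set. Only two distances enter the confidence score, which then counts covered edges regardless of retraining. A padded version of the construction realizes every Max Cover instance and transfers its hardness of approximation. Both constructions use a dimension that grows with the input, as the problem definition permits, and we make no claim about fixed dimension.

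## REFERENCES

[1] Pranjal Awasthi, Moses Charikar, Ravishankar Krishnaswamy, and Ali Kemal Sinop. 2015. The Hardness of Approximation of Euclidean k-Means. In *Symposium on Computational Geometry (SoCG)*. arXiv:1502.03316.

[2] Gabriella Chouraqui, Liron Cohen, Gil Einziger, and Liel Leman. 2022. A Geometric Method for Improved Uncertainty Estimation in Real-time. In *Uncertainty in Artificial Intelligence (UAI)*, PMLR 180, 422–432. arXiv:2206.11562.

[3] Vincent Cohen-Addad and Karthik C. S. 2019. Inapproximability of Clustering in $L_p$ Metrics. In *IEEE Symposium on Foundations of Computer Science (FOCS)*.

[4] Vincent Cohen-Addad, Karthik C. S., and Euiwoong Lee. 2022. Johnson Coverage Hypothesis: Inapproximability of k-means and k-median in $\ell_p$-metrics. In *ACM-SIAM Symposium on Discrete Algorithms (SODA)*. arXiv:2111.10912.

[5] Uriel Feige. 1998. A Threshold of ln n for Approximating Set Cover. *J. ACM* 45, 4 (1998), 634–652.

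[6] Lee-Ad Gottlieb, Aryeh Kontorovich, and Pinhas Nisnevitch. 2014. Near-optimal Sample Compression for Nearest Neighbors. arXiv:1404.3368.

[7] Sudipto Guha and Samir Khuller. 1999. Greedy Strikes Back: Improved Facility Location Algorithms. *J. Algorithms* 31, 1 (1999), 228–248.

[8] Richard M. Karp. 1972. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*. Plenum Press, 85–103.

[9] Yifan Li, Xiaohui Yu, and Nick Koudas. 2024. Data Acquisition for Improving Model Confidence. *Proc. ACM Manag. Data* 2, 3 (SIGMOD), Article 131. https://doi.org/10.1145/3654934

[10] Josiah Rohrer and Simon Weber. 2023. Reducing Nearest Neighbor Training Sets Optimally and Exactly. arXiv:2302.02132.
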